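\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\setN}{\mathcal{N}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\setA}{\mathcal{A}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\xopt}{x^{\ast}}
\newcommand{\xvar}{x^{\circ}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Learning Exact Nash Equilibria from Polylogarithmically Many Scenarios\\ in a Class of Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study games in which $N$ agents share a cost term, evaluated at the worst of $M$ sampled scenarios. Unless this term depends on a low-dimensional aggregate, the available \emph{a priori} guarantees that a Nash equilibrium survives a new scenario require $M$ to grow linearly with $N$. We show that a different choice of equilibrium can reduce this requirement exponentially. We assume that each agent's marginal cost is affine in a fixed number of bounded uncertain parameters, which may differ between agents, and that the game is strongly monotone for all their values. The sampled game then has an \emph{exact} equilibrium whose violation probability is $O(\ln M\,\ln^3(MN)/M)$ at any fixed confidence, in each of two cases. The first is that of quadratic games with polyhedral constraints in which agents affect each other's marginal costs through an aggregate, under any distribution. In the second the shared cost has a bounded density, and this bound and the conditioning of the game are polynomial in $N$. Within the first class, the variational equilibrium selected in earlier work can need $\Omega(N)$ scenarios, and in some games every equilibrium needs $\Omega(\ln N/\ln\ln N)$. The proof combines centerpoints with a continuous sparsification of probability vectors. It relies on Brouwer's theorem and does not give an efficient algorithm.
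\end{abstract}

\section{Introduction}
\label{sec_intro}

\IEEEPARstart{L}{arge} populations of self-interested agents, such as fleets of electric vehicles, often have to commit to a plan before prices are known. Robust game theory lets each agent plan against the worst case \cite{AB06}. If the uncertainty is known only through data, the scenario approach \cite{CC06,CG08} suggests taking the worst case over the observed samples. One then has to ask how many samples are needed before a Nash equilibrium (NE) of the sampled game is unlikely to be upset by the next one.

Fele and Margellos \cite{FM19} posed this as a probably approximately correct (PAC) learning problem, for $N$ agents with $n$ variables each and a common uncertain cost term. For monotone, non-degenerate games their \emph{a priori} certificate is governed by $(n+1)N$. Paccagnan and Campi \cite{PC19} arrived at the same quantity for agent-specific costs, under uniqueness and non-degeneracy. Later work treats sets and neighbourhoods of equilibria \cite{FMG20,PFM23} and nonconvex minimax problems \cite{PCJ25}. The dependence on $N$ is known to disappear when the uncertain term sees only an aggregate of the decisions \cite{PFM20,PFM23}, by the support rank argument of \cite{SFM13}. That argument no longer helps once each agent has an uncertain price of its own. Margin-based bounds \cite{Lauer23} can also avoid the dimension, but they need slack in the sampled constraints, whereas an exact NE sits at the sampled worst case. To our knowledge, outside the low-rank case no published \emph{a priori} certificate for an exact NE is informative when agents outnumber scenarios.

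In this paper we obtain such a certificate by selecting a different equilibrium. Following \cite{FPS14}, the method of \cite{FM19} makes all agents respond to one and the same mixture of worst-case scenarios. Nash's condition is weaker: each agent may respond to its own mixture. The distinction is familiar from games with shared constraints \cite{FK07}; we show that it can change the sample complexity exponentially. Our contributions are the following.

1) We consider games in which each agent's marginal cost is affine in $s$ bounded uncertain parameters, and which are strongly monotone however these parameters are assigned to the agents. The total number of parameters may be $sN$. For every data set we prove that there is an exact NE determined by weights on only $O(s^2\eta^{-2}(\ln N+s\ln M)^2\ln M)$ of the $M$ scenarios. Here $\eta\in(0,1)$ is a design parameter that controls the distance from the equilibrium of \cite{FM19} (Theorem~\ref{thm_sparse}).

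2) We derive \emph{a posteriori} and \emph{a priori} certificates under either of two further conditions: a quadratic structure, with no restriction on the distribution, or a density bound, which enters logarithmically (Theorems~\ref{thm_apost} and~\ref{thm_apriori}). With the other parameters fixed, $\varepsilon^{-1}\operatorname{polylog}(N/\varepsilon)$ scenarios give violation probability $\varepsilon$. The game is not perturbed, and the notions of equilibrium and violation are those of \cite{FM19}.

3) We prove two lower bounds inside the quadratic class. The equilibrium of \cite{FM19} can require $\Omega(N/\varepsilon)$ scenarios, so no sharper analysis of it could give our result. Moreover, there are games in which every NE requires $\Omega(\ln N/(\varepsilon\ln\ln N))$ scenarios (Theorem~\ref{thm_lower}).

The main tool is Lemma~\ref{lem_sparsify}, which replaces a probability vector by a sparse one, \emph{continuously}, without adding much mass to any set in a given family. Without continuity this is the classical sampling argument of Maurey and of Alth\"ofer \cite{Alt94}. Continuous sparse approximation is the theme of nonlinear widths \cite{DHM89}, and the geometric random thresholds in our proof are inspired by those of \cite{LS93}. We also use centerpoints \cite{Rado46} and sample compression with side information \cite{FW95}.

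Our equilibrium comes from a fixed point theorem. Unlike \cite{FM19}, we give no decentralized algorithm, and we do not cover all monotone games. The constants are large, so the \emph{a priori} result is a statement about growth with $N$.

Section~\ref{sec_game} describes the game and states the results. Section~\ref{sec_constr} constructs the equilibrium, and Section~\ref{sec_proofs} proves the certificates. Section~\ref{sec_lower} establishes the lower bounds. Section~\ref{sec_ev} applies the results to electric vehicle charging, and Section~\ref{sec_concl} lists open questions.

\section{Scenario based multi-agent game}
\label{sec_game}

\subsection{Gaming set-up}

Agent $i\in\setN=\{1,\ldots,N\}$ chooses $x_i\in\setX_i\subset\R^n$. We write $x=(x_i,x_{-i})\in\setX=\prod_i\setX_i$. The scenarios $\theta_1,\ldots,\theta_M$, $M\ge2$, are drawn independently from an unknown probability $\Prob$ on a set $\Theta$. As in \cite{FM19}, agent $i$ minimizes
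\begin{equation}\label{eq_cost}
J_i(x)=f_i(x)+\max_{m\in[M]}g(x,\theta_m),\qquad [M]=\{1,\ldots,M\}.
\end{equation}
We call this game $\game$. The set of indices attaining the maximum in \eqref{eq_cost} is denoted by $\setA(x)$, and the corresponding scenarios are called active. Norms are Euclidean. As is customary in scenario theory, we take measurability for granted.

\begin{defn}[Nash equilibrium]
The set $\Omega$ of NE of $\game$ consists of all $x\in\setX$ such that $J_i(x)\le J_i(u,x_{-i})$ for every $i\in\setN$ and $u\in\setX_i$.
\end{defn}

\begin{assum}\label{as_main}
(i) Each $\setX_i$ is nonempty, compact and convex. The functions $f_i$ and $g(\cdot,\theta)$ are continuously differentiable near $\setX$.

(ii) For each $i$ there are a compact convex set $\Xi_i\subset\R^s$ of diameter at most $1$, a map $\xi_i\colon\Theta\to\Xi_i$, and continuous maps $F_i\colon\setX\to\R^n$ and $B_i\colon\setX\to\R^{n\times s}$ with $\|B_i(x)\|\le L$, such that
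\begin{equation}\label{eq_marginal}
\nabla_{x_i}\big(f_i(x)+g(x,\theta)\big)=F_i(x)+B_i(x)\xi_i(\theta).
\end{equation}

(iii) For $z\in\Xi=\prod_i\Xi_i$ let $G(x,z)=(F_i(x)+B_i(x)z_i)_{i\in\setN}$. There is $\mu>0$ such that
\[
(x-x')^\top\big(G(x,z)-G(x',z)\big)\ge\mu\|x-x'\|^2\qquad\forall x,x'\in\setX,\ z\in\Xi .
\]
\end{assum}

The unit diameter is a normalization, since $B_i$ can be rescaled. The basic example is
\[
g(x,\theta)=\sum_{i\in\setN}p_i(\theta)^\top x_i+b(\theta)
\]
with bounded, arbitrarily correlated prices $p_i$. Here $s=n$, and (iii) just says that $(\nabla_{x_i}f_i)_{i\in\setN}$ is strongly monotone. Section~\ref{sec_ev} gives an example with quadratic $g$. In general, (iii) implies that $f_i+g(\cdot,\theta)$ is convex in $x_i$.

The existence result uses Assumption~\ref{as_main} alone. The certificates also need the following.

\begin{assum}\label{as_reg}
At least one of the following holds.

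(a) \emph{Quadratic structure.} Each $\setX_i$ is a polytope given by at most $\nu$ inequalities, each $g(\cdot,\theta)$ is a polynomial of degree at most two, and
\[
F_i(x)+B_i(x)z_i=Q_ix_i+P_i(\sigma(x),z_i).
\]
Here $Q_i$ is symmetric positive definite, $\sigma\colon\setX\to\R^r$ is common to all agents, and $P_i$ is a polynomial map of degree at most two.

(b) \emph{Bounded density.} For each $x\in\setX$, the random variable $g(x,\theta)$ has a density bounded by $H$.
\end{assum}

Case (a) does not require $g$ to be a function of $\sigma(x)$. Case (b) is a quantitative form of the non-concentration usually invoked to justify non-degeneracy.

\subsection{Problem statement}

For $\theta\in\Theta$, let $\Omega^+$ be the set of NE after $\theta$ has been appended to the scenarios. Following \cite{FM19}, define
\[
V(x)=\Prob\{\theta\colon x\notin\Omega^+\},\qquad
V_c(x)=\Prob\Big\{\theta\colon g(x,\theta)>\max_{m\in[M]}g(x,\theta_m)\Big\}.
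\]
A scenario that does not raise the maximum at $x$ leaves the costs at $x$ unchanged and makes no deviation cheaper. Therefore
\begin{equation}\label{eq_VVc}
V(x)\le V_c(x)\qquad\forall x\in\Omega .
\end{equation}
Our aim is to select from the data an element of $\Omega$ for which both quantities are small.

Let $\Delta$ be the probability simplex in $\R^M$. For $y\in\Delta$ and $S\subseteq[M]$ we write
\[
y(S)=\sum_{m\in S}y_m,\qquad \bar\xi_i(y)=\sum_{m\in[M]}y_m\xi_i(\theta_m),\qquad C_i(S)=\conv\{\xi_i(\theta_m)\colon m\in S\},
\]
and $\bar\xi(y)=(\bar\xi_i(y))_{i\in\setN}$. For $z\in\Xi$, let $R(z)$ be the point $x\in\setX$ that solves the variational inequality (VI)
\begin{equation}\label{eq_VI}
(u-x)^\top G(x,z)\ge0\qquad\forall u\in\setX .
\end{equation}
It exists by continuity and compactness \cite[Cor.~2.2.5]{FP03}, and it is unique by strong monotonicity.

\begin{defn}[Variational equilibrium]\label{def_var}
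A point $\xvar\in\setX$ is a variational equilibrium if $\xvar=R(\bar\xi(y))$ for some $y\in\Delta$ with $\supp y\subseteq\setA(\xvar)$.
\end{defn}

Such pairs $(\xvar,y)$ are exactly the solutions of the augmented VI on $\setX\times\Delta$ used in \cite{FM19}. They exist, again by \cite[Cor.~2.2.5]{FP03}. Lemmas~\ref{lem_NE} and~\ref{lem_stab} show that $\xvar$ is a NE and is unique.

We search in another family, in which the mean $\bar\xi_i$ is replaced by a nearby point lying deep inside the data of agent $i$. Fix $\eta\in(0,1)$ and put
\[
\alpha=\frac{\eta}{2(s+1)},\qquad K=\lceil M/\alpha\rceil .
\]

\begin{defn}[Central response]\label{def_central}
For $v\in\Delta$, let $c_i(v)$ be the point nearest to $\bar\xi_i(v)$ in
\[
D_i(v)=\bigcap\big\{C_i(S)\colon S\subseteq[M],\ v(S)\ge1-2\alpha\big\},
\]
and let $c(v)=(c_i(v))_{i\in\setN}$. For $w\in\Delta$ with partial sums $W_m=w_1+\cdots+w_m$, $W_0=0$, and for $u\in[0,1)$, define $v(w,u)\in\Delta$ by
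\[
v_m(w,u)=\frac{\lfloor KW_m+u\rfloor-\lfloor KW_{m-1}+u\rfloor}{K}.
\]
The central response to $w$ is
\[
x(w)=R(z(w)),\qquad\text{where}\quad z(w)=\int_0^1c(v(w,u))\,du .
\]
\end{defn}

Lemma~\ref{lem_center} shows that $D_i(v)$ is nonempty. The rounding is systematic sampling \cite{Madow49}; its role is to make $z(w)$ continuous. The point $x(w)$ depends only on $w$ and on the scenarios indexed by $\supp w$. These scenarios play the part of a compression set, with $w$ as side information.

\subsection{Main results}

Our first result holds for every realization of the scenarios. Let
\begin{equation}\label{eq_d}
\bar d=65+128\left\lceil\frac{4\Lambda^2}{\alpha^2}\right\rceil\ln M,\qquad
\Lambda=\big\lceil\log_2\big(2N(M+1)^{s+1}\big)\big\rceil ,
\end{equation}
so that $\bar d=O\big(s^2\eta^{-2}(\ln N+s\ln M)^2\ln M\big)$.

\begin{thm}\label{thm_sparse}
Under Assumption~\ref{as_main}, for every $(\theta_1,\ldots,\theta_M)\in\Theta^M$ there is $w^\ast\in\Delta$ with $|\supp w^\ast|\le\bar d$ such that $\xopt=x(w^\ast)$ belongs to $\Omega$ and
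\begin{equation}\label{eq_close}
\Big(\frac1N\sum_{i\in\setN}\|\xopt_i-\xvar_i\|^2\Big)^{1/2}\le\frac{\eta L}{\mu}.
\end{equation}
\end{thm}

Note that $\xopt$ is an exact NE for every $\eta$. If \eqref{eq_close} is of no interest, one may take $\eta=1/2$. We denote by $\Phi$ any mapping that assigns such an $\xopt$ to each multisample. It requires no knowledge of $\Prob$.

\subsubsection{A posteriori certificate}
Set
\begin{equation}\label{eq_Gamma}
\Gamma=\begin{cases}
\nu+\ln(MNs/\eta)&\text{under Assumption~\ref{as_reg}(a)},\\
\ln(M\omega s/\eta),\quad\omega=1+NL^2H/\mu,&\text{under Assumption~\ref{as_reg}(b)},
\end{cases}
\end{equation}
and let $r=0$ in case (b).

\begin{thm}\label{thm_apost}
There is an absolute constant $C$ with the following property. Let Assumptions~\ref{as_main} and~\ref{as_reg} hold, fix $\beta\in(0,1)$, and put
\begin{equation}\label{eq_eps}
\varepsilon(k)=C\,\frac{(k+r)\Gamma+\ln(1/\beta)}{M}.
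\end{equation}
Then
\[
\Prob^M\big\{V_c(x(w))\le\varepsilon(|\supp w|)\ \text{ for all }w\in\Delta\big\}\ge1-\beta .
\]
\end{thm}

The bound is uniform in $w$. By \eqref{eq_VVc} it therefore certifies any central response that turns out to be a NE, however it was found. It can be used with the observed support size, which may be far below $\bar d$.

\subsubsection{A priori certificate}

\begin{thm}\label{thm_apriori}
Let Assumptions~\ref{as_main} and~\ref{as_reg} hold and fix $\beta\in(0,1)$. The point $\xopt=\Phi(\theta_1,\ldots,\theta_M)$ is an exact NE of $\game$, satisfies \eqref{eq_close}, and
\[
\Prob^M\big\{V(\xopt)\le V_c(\xopt)\le\varepsilon(\bar d)\big\}\ge1-\beta .
\]
In particular, let $s,\eta,\beta$ be fixed. In case (a) let $r,\nu$ be fixed, and in case (b) let $L^2H/\mu$ be at most polynomial in $N$. Then
\[
\varepsilon(\bar d)=O\left(\frac{\ln M\,\ln^3(MN)}{M}\right).
\]
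\end{thm}

\subsubsection{Lower bounds}
Neither the change of equilibrium nor a nearly logarithmic growth in $N$ can be avoided.

\begin{thm}\label{thm_lower}
Let $0<\varepsilon\le1/16$. In each of the following statements, the game satisfies Assumptions~\ref{as_main} and~\ref{as_reg}(a) with $n=s=L=\mu=1$, $\nu=2$ and $r=0$.
\begin{enumerate}
\item For every power of two $N$ there are a game and a distribution such that, whenever $M\le N/(32\varepsilon)$,
\[
\Prob^M\{V(\xvar)\ge2\varepsilon\}\ge1/2 .
\]
\item For every integer $k\ge2$ and $N=\binom{2k^2}{k}$, so that $k=\Omega(\ln N/\ln\ln N)$, there are a game and a distribution such that, whenever $M\le k/(16\varepsilon)$,
\[
\Prob^M\{V(x)\ge2\varepsilon\ \text{ for every NE }x\text{ of }\game\}\ge1/2 .
\]
\end{enumerate}
\end{thm}

Fix $\varepsilon\le1/16$, $\beta<1/2$ and the local dimensions, and consider the worst case over the quadratic class. The number of scenarios needed by the best selection rule then lies between $(\ln N)^{1-o(1)}$ and $(\ln N)^{3+o(1)}$, while the variational equilibrium needs at least order $N$. (Intermediate values of $N$ are covered by adding agents that do not enter $g$.)

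\begin{rem}\label{rem_common}
It is essential that $g$ be common to all agents. With agent-specific terms $g_i$, every NE can require $\Omega(N/\varepsilon)$ scenarios; see the end of Section~\ref{sec_lower}.
\end{rem}

\section{NE construction}
\label{sec_constr}

In this section the multisample is fixed and Assumption~\ref{as_main} is in force.

\subsection{VI analysis}

We begin with a criterion that allows a different mixture of active scenarios for each agent.

\begin{lem}\label{lem_NE}
If $x=R(z)$ and $z_i\in C_i(\setA(x))$ for every $i\in\setN$, then $x\in\Omega$.
\end{lem}

\begin{proof}
Fix $i$ and write $z_i=\bar\xi_i(y^i)$ with $y^i\in\Delta$ supported in $\setA(x)$. The function
\[
\hat J_i(u)=f_i(u,x_{-i})+\sum_my^i_m\,g(u,x_{-i},\theta_m)
\]
is convex on $\setX_i$. By \eqref{eq_marginal}, its gradient at $x_i$ is $F_i(x)+B_i(x)z_i$. Varying only the $i$-th block in \eqref{eq_VI} shows that $x_i$ minimizes $\hat J_i$. Hence $J_i(x)=\hat J_i(x_i)\le\hat J_i(u)\le J_i(u,x_{-i})$ for all $u\in\setX_i$.
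\end{proof}

\begin{lem}\label{lem_stab}
(i) $\|R(z)-R(z')\|\le(L/\mu)\|z-z'\|$ for all $z,z'\in\Xi$.

(ii) Let $x=R(z)$, let $y\in\Delta$ be supported in $\setA(x)$, and let $\xvar$ be a variational equilibrium. Then $\|x-\xvar\|\le(L/\mu)\|z-\bar\xi(y)\|$.
\end{lem}

\begin{proof}
(i) Let $x=R(z)$ and $x'=R(z')$. Strong monotonicity and \eqref{eq_VI} give
\[
\mu\|x-x'\|^2\le(x-x')^\top\big(G(x',z')-G(x',z)\big)\le L\|z-z'\|\,\|x-x'\| .
\]

(ii) Let $y^\circ$ be the weights associated with $\xvar$, put $e=\xvar-x$, and for $t\in[0,1]$ define
\[
\psi_m(t)=g(x+te,\theta_m)+\int_0^t\sum_ie_i^\top\nabla_{x_i}f_i(x+\tau e)\,d\tau,\qquad \psi=\max_m\psi_m .
\]
We have $\psi_m'(t)=e^\top G\big(x+te,(\xi_i(\theta_m))_i\big)$, so each $\psi_m$ is strongly convex with modulus $\mu\|e\|^2$. The integral does not depend on $m$. Thus $y$ is supported on indices that attain $\psi(0)$, and $y^\circ$ on indices that attain $\psi(1)$. Averaging the strong convexity inequalities with these weights yields
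\begin{align*}
\psi(1)&\ge\psi(0)+e^\top G(x,\bar\xi(y))+\tfrac\mu2\|e\|^2,\\
\psi(0)&\ge\psi(1)-e^\top G(\xvar,\bar\xi(y^\circ))+\tfrac\mu2\|e\|^2 .
\end{align*}
By \eqref{eq_VI}, $e^\top G(\xvar,\bar\xi(y^\circ))\le0\le e^\top G(x,z)$. Adding the two inequalities, we obtain
\[
\mu\|e\|^2\le e^\top\big(G(x,z)-G(x,\bar\xi(y))\big)\le L\|e\|\,\|z-\bar\xi(y)\| .\qedhere
\]
\end{proof}

\subsection{Properties of the central response}

\begin{lem}\label{lem_center}
For every $v\in\Delta$, the set $D_i(v)$ is nonempty and $\|c_i(v)-\bar\xi_i(v)\|\le2s\alpha$. The point $c_i(v)$ depends only on $v$ and on the scenarios indexed by $\supp v$. The map $w\mapsto x(w)$ is continuous on $\Delta$.
\end{lem}

\begin{proof}
Consider the finitely many convex sets $C_i(S)$ with $v(S)\ge1-2\alpha$, together with the closed ball of radius $2s\alpha$ around $\bar\xi_i(v)$. By Helly's theorem, they have a common point if every subfamily of at most $s+1$ members does.

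The intersection of at most $s+1$ of the index sets has mass at least $1-2\alpha(s+1)=1-\eta>0$, so the corresponding hulls meet. If the subfamily contains the ball, the intersection $I$ of the at most $s$ index sets has mass at least $1-2s\alpha$. The conditional mean $v(I)^{-1}\sum_{m\in I}v_m\xi_i(\theta_m)$ then lies in each hull. Its distance from $\bar\xi_i(v)$ is at most $1-v(I)\le2s\alpha$, because $\Xi_i$ has diameter at most $1$. This proves the first claim.

Replacing $S$ by $S\cap\supp v$ preserves its mass and can only shrink its hull. So only subsets of $\supp v$ matter in the definition of $D_i(v)$, which proves the second claim.

Finally, $v(w,u)\ne v(w',u)$ only on a set of $u$ of measure at most $K\sum_m|W_m-W'_m|$. Since $c$ takes values in the bounded set $\Xi$, the map $z$ is continuous. So is $x$, by Lemma~\ref{lem_stab}(i).
\end{proof}

We also record two immediate properties of the rounding:
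\begin{equation}\label{eq_round}
\supp v(w,u)\subseteq\supp w,\qquad |v_m(w,u)-w_m|\le1/K\quad\forall m\in[M].
\end{equation}

\subsection{Continuous sparsification}

The next lemma does not involve the game.

\begin{lem}\label{lem_sparsify}
Let $S_1,\ldots,S_T\subseteq[M]$, let $\alpha>0$, and let $\Lambda\ge\log_2(2T)$ be an integer. There is a continuous map $\Psi\colon\Delta\to\Delta$ such that, for every $y\in\Delta$, the vector $w=\Psi(y)$ satisfies
\[
w(S_j)\le y(S_j)+\alpha\quad(j=1,\ldots,T),\qquad
|\supp w|\le65+128\left\lceil\frac{4\Lambda^2}{\alpha^2}\right\rceil\ln M .
\]
\end{lem}

\begin{proof}
Put $\delta=\alpha/\Lambda$ and $k_0=\lceil4/\delta^2\rceil$. For integers $\ell_1,\ldots,\ell_T\in\{0,\ldots,\Lambda\}$ define the polytope
\begin{equation}\label{eq_poly}
\mathcal P(y)=\big\{w\in\Delta\colon w(S_j)\le y(S_j)+\delta\ell_j,\ j=1,\ldots,T\big\}.
\end{equation}
It contains $y$. We shall choose the $\ell_j$ so that, for all $y$ simultaneously, few of these $T$ inequalities are tight at any point of $\mathcal P(y)$. We use the function
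\[
\varphi(t)=\begin{cases}4^t,&t\le1,\\-23,&t>1.\end{cases}
\]

\emph{Step 1: Random thresholds.}
Let $\ell$ be a random element of $\{0,\ldots,\Lambda\}$ with $\Pr\{\ell\le l\}=2^{l-\Lambda}$. We claim that
\begin{equation}\label{eq_mgf}
\E\exp\big(\varphi(a-\ell)/32\big)\le1+2^{-\Lambda}\qquad\forall a\in\R .
\end{equation}
For $t\le1$ we have $e^{\varphi(t)/32}\le1+4^t/16$, and for $t>1$ we have $e^{\varphi(t)/32}\le1/2$. Let $b=\lceil a-1\rceil$. Then $a\le b+1$, and $a-\ell\le1$ if and only if $\ell\ge b$. Hence the expectation is at most
\[
1-\frac12\Pr\{\ell<b\}+\frac14\Sigma,\qquad \Sigma=\sum_{l\ge b}\Pr\{\ell=l\}\,4^{b-l}.
\]
If $b>\Lambda$, then $\Sigma=0$. If $1\le b\le\Lambda$, then
\[
\Sigma\le\sum_{l\ge b}2^{l-1-\Lambda}4^{b-l}=2^{b-\Lambda}=2\Pr\{\ell<b\}.
\]
If $b\le0$, then $\Sigma\le\sum_{l\ge0}2^{l-\Lambda}4^{-l}=2^{1-\Lambda}$. In each case \eqref{eq_mgf} follows.

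Let $U\subset\R^T$ consist of the vectors with entries $a_j=(\hat w(S_j)-\hat y(S_j))/\delta$, where each of $\hat w$ and $\hat y$ is the empirical distribution of $k_0$ indices in $[M]$. Then $|U|\le M^{2k_0}$. Draw $\ell_1,\ldots,\ell_T$ as independent copies of $\ell$. By \eqref{eq_mgf},
\[
\E\sum_{a\in U}\exp\Big(\frac1{32}\sum_j\varphi(a_j-\ell_j)\Big)\le M^{2k_0}(1+2^{-\Lambda})^T\le eM^{2k_0}.
\]
We can therefore fix $\ell_1,\ldots,\ell_T$ such that
\begin{equation}\label{eq_fixed}
\sum_j\varphi(a_j-\ell_j)\le32(1+2k_0\ln M)\qquad\forall a\in U .
\end{equation}

\emph{Step 2: Few inequalities are tight.}
Take any $y\in\Delta$ and $w\in\mathcal P(y)$, and set
\[
t_j=\big(w(S_j)-y(S_j)\big)/\delta-\ell_j\le0 .
\]
Form $\hat w$ and $\hat y$ from $k_0$ independent draws from $w$ and from $y$, respectively. The resulting random $a\in U$ satisfies $a_j-\ell_j=t_j+Z_j$. Here $Z_j$ is a sum of $2k_0$ independent centered variables, each ranging in an interval of length $1/(k_0\delta)$. Hoeffding's lemma gives
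\[
\E e^{\lambda Z_j}\le e^{\lambda^2/(4k_0\delta^2)}\le e^{\lambda^2/16},
\]
and consequently
\[
\E\big[4^{Z_j}\mathbf 1\{Z_j>1\}\big]\le4\,\E e^{8(Z_j-1)}\le4e^{-4}.
\]
Now $\varphi(t)\ge4^t\big(1-\frac{27}4\mathbf 1\{t>1\}\big)$ for all $t$. Also, $t_j+Z_j>1$ implies $Z_j>1$, and $\E4^{Z_j}\ge1$ by Jensen's inequality. It follows that
\[
\E\varphi(t_j+Z_j)\ge4^{t_j}(1-27e^{-4})\ge\tfrac12\,4^{t_j}.
\]
Taking expectations in \eqref{eq_fixed} gives $\sum_j4^{t_j}\le64(1+2k_0\ln M)$. In particular, at most $64+128k_0\ln M$ of the numbers $t_j$ are zero.

At a vertex $w$ of $\mathcal P(y)$, at least $M$ constraints are tight. One is the normalization, and $M-|\supp w|$ are sign constraints. Hence every vertex satisfies $|\supp w|\le65+128k_0\ln M$.

\emph{Step 3: A continuous choice of vertex.}
Only the right-hand sides in \eqref{eq_poly} depend on $y$. The edges of all the polytopes $\mathcal P(y)$ therefore have finitely many directions. Choose $q\in\R^M$ orthogonal to none of them. Then $q^\top w$ has a unique minimizer $\Psi(y)$ on $\mathcal P(y)$, and it is a vertex. Since $\delta\ell_j\le\alpha$, it has both required properties.

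To prove continuity, let $y^{(l)}\to y$ and let $w$ be a limit point of $\Psi(y^{(l)})$. Clearly $w\in\mathcal P(y)$. By Hoffman's bound \cite{Hof52}, the distance from a point to a nonempty polyhedron is at most a constant, depending only on the constraint matrix, times the largest constraint violation. So there are $w^{(l)}\in\mathcal P(y^{(l)})$ converging to $\Psi(y)$. Passing to the limit in $q^\top\Psi(y^{(l)})\le q^\top w^{(l)}$ gives $q^\top w\le q^\top\Psi(y)$. By uniqueness, $w=\Psi(y)$.
\end{proof}

\subsection{Fixed point and equilibrium selection}

Apply Lemma~\ref{lem_sparsify} to all sets of the form
\begin{equation}\label{eq_ranges}
S=\{m\in[M]\colon e^\top\xi_i(\theta_m)>t\},\qquad i\in\setN,\ e\in\R^s,\ t\in\R .
\end{equation}
Open half-spaces of $\R^s$ have VC dimension $s+1$. By Sauer's lemma there are at most $N(M+1)^{s+1}$ sets \eqref{eq_ranges}. The value of $\Lambda$ in \eqref{eq_d} is thus admissible, and $|\supp\Psi(y)|\le\bar d$ for all $y$.

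When $\bar d<M$, the map $\Psi$ must sometimes put weight outside $\supp y$, because a continuous map of the simplex that sends each face into itself is onto. The mean $\bar\xi_i(\Psi(y))$ may therefore fall outside $C_i(\supp y)$. The point $z_i(\Psi(y))$ cannot, and this is the reason for Definition~\ref{def_central}.

\begin{lem}\label{lem_carrier}
For all $y\in\Delta$ and $i\in\setN$,
\[
z_i(\Psi(y))\in C_i(\supp y),\qquad \|z_i(\Psi(y))-\bar\xi_i(y)\|\le\eta .
\]
\end{lem}

\begin{proof}
Both properties are preserved by averaging. It suffices to prove them for $c_i(v)$, where $v=v(\Psi(y),u)$ and $u\in[0,1)$. By \eqref{eq_round} and Lemma~\ref{lem_sparsify}, every set \eqref{eq_ranges} satisfies
\begin{equation}\label{eq_dom}
v(S)\le y(S)+\alpha+M/K\le y(S)+2\alpha .
\end{equation}

Suppose that $c_i(v)\notin C_i(\supp y)$. Then there are $e,t$ with $e^\top c_i(v)>t\ge e^\top\xi_i(\theta_m)$ for all $m\in\supp y$. The corresponding set $S$ has $y(S)=0$, so $v([M]\setminus S)\ge1-2\alpha$ by \eqref{eq_dom}. The definition of $D_i(v)$ gives $c_i(v)\in C_i([M]\setminus S)$. Hence $e^\top c_i(v)\le t$, a contradiction.

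Next fix a unit vector $e$, and write $S_t$ for the set \eqref{eq_ranges}. Then
\[
e^\top\big(\bar\xi_i(v)-\bar\xi_i(y)\big)=\int_{\R}\big(v(S_t)-y(S_t)\big)\,dt\le2\alpha,
\]
since the integrand vanishes outside an interval of length at most $1$. Together with Lemma~\ref{lem_center}, this gives $\|c_i(v)-\bar\xi_i(y)\|\le2s\alpha+2\alpha=\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_sparse}]
Let $\pi(y)\in\R^M$ have entries $g\big(x(\Psi(y)),\theta_m\big)$. It is continuous in $y$ by Lemmas~\ref{lem_center} and~\ref{lem_sparsify}. By Brouwer's theorem, the map sending $y$ to the projection of $y+\pi(y)$ onto $\Delta$ has a fixed point $y^\ast$. The optimality condition of the projection reads $(y-y^\ast)^\top\pi(y^\ast)\le0$ for all $y\in\Delta$. With $w^\ast=\Psi(y^\ast)$ and $\xopt=x(w^\ast)$, this means that $\supp y^\ast\subseteq\setA(\xopt)$.

Lemma~\ref{lem_carrier} now gives $z_i(w^\ast)\in C_i(\setA(\xopt))$ for every $i$, so $\xopt\in\Omega$ by Lemma~\ref{lem_NE}. It also gives $\|z(w^\ast)-\bar\xi(y^\ast)\|\le\eta\sqrt N$, and \eqref{eq_close} follows from Lemma~\ref{lem_stab}(ii).
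\end{proof}

\section{Proofs of \emph{a posteriori} and \emph{a priori} certificates}
\label{sec_proofs}

\subsection{Proof of Theorem~\ref{thm_apost}}

Since $\Gamma\ge\ln2$, we have $\varepsilon(k)\ge1$ for $k>M/2$ once $C\ge3$. Fix $1\le k\le M/2$. We show that the bound holds for all $w$ with $|\supp w|=k$, except with probability $\beta/M$. A union bound over $k$ then proves the theorem.

\emph{Reduction to finitely many simplices.}
Fix $I\subseteq[M]$ with $|I|=k$, and let $\supp w=I$. The vector $v(w,u)$ is determined by the $k-1$ integers $\lfloor KW_m+u\rfloor$, $m\in I\setminus\{\max I\}$. As $u$ runs through $[0,1)$, each of them starts in $\{0,\ldots,K\}$ and increases by one at most once. So $v(w,\cdot)$ takes at most $k$ values. List them as $v^1,\ldots,v^k$ in order of appearance, repeating the last if necessary.

This list is determined by the starting integers and by the order of the jumps, including ties and absent jumps. There are at most $(k(K+1))^k$ possibilities. Call a set $I$ together with such a list a \emph{cell}. The collection of cells does not depend on the data, and its size is at most
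\[
n_k=\big(Mk(K+1)\big)^k .
\]
Since $K+1\le5Ms/\eta$, we have $\ln n_k=O(k\Gamma)$. Here and below, implied constants are absolute.

For a cell and a probability vector $\lambda\in\R^k$, put
\[
z^\lambda=\sum_{j=1}^k\lambda_j\,c(v^j),\qquad x^\lambda=R(z^\lambda).
\]
Every $x(w)$ with $|\supp w|=k$ has this form. By Lemma~\ref{lem_center} and \eqref{eq_round}, the map $\lambda\mapsto x^\lambda$ of a given cell depends only on $(\theta_m)_{m\in I}$. It is thus independent of the other $M-k\ge M/2$ scenarios.

\emph{Case (a).}
We use two known bounds.
\begin{itemize}
\item[(F1)] Any $p\ge1$ real polynomials of degree at most $q\ge1$ in $D$ variables realize at most $(8eqp)^D$ sign vectors in $\{-,0,+\}^p$. For $p\ge D$ this follows from Warren's theorem in the form of \cite[Cor.~2.1]{GJ95}; for $p<D$ it is trivial.
\item[(F2)] Suppose that a class of events has at most $\Pi$ distinct traces on any $2l$ points, and let $t\ge8/l$. Draw $l$ independent samples. The probability that some event of the class has probability greater than $t$ and contains no sample is at most $2\Pi\,2^{-tl/2}$ \cite{BEHW89}.
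\end{itemize}

For $a\in\R^n$ let
\[
\phi_i(a)=\argmin_{u\in\setX_i}\ \tfrac12u^\top Q_iu+a^\top u .
\]
For each linearly independent subset of the constraints of $\setX_i$, the KKT equations with these constraints tight give a point and multipliers that are affine in $a$. That point equals $\phi_i(a)$ if it is feasible and the multipliers are nonnegative, which amounts to at most $\nu$ affine inequalities in $a$. By Carath\'eodory's theorem for cones, some subset always passes this test. Hence the signs of at most $\nu2^\nu$ affine functions of $a$ determine an affine formula for $\phi_i(a)$.

Fix a cell and condition on $(\theta_m)_{m\in I}$. For $\zeta=(\lambda,\rho,\gamma)\in\R^k\times\R^r\times\R$ define
\[
\tilde x_i(\zeta)=\phi_i\big(P_i(\rho,z_i^\lambda)\big),\qquad
E_\zeta=\{\theta\colon g(\tilde x(\zeta),\theta)>\gamma\}.
\]
Let $D=k+r+1$. The signs of at most $N\nu2^\nu$ polynomials of degree at most two in $\zeta$ determine a formula of degree at most two for $\tilde x(\zeta)$. Given that formula, whether a point $\theta$ belongs to $E_\zeta$ is decided by the sign of a polynomial of degree at most four. Applying (F1) twice, the class $\{E_\zeta\}$ has at most
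\[
\Pi=(16eN\nu2^\nu)^D(64eM)^D
\]
traces on any set of at most $2M$ points. Note that $\ln\Pi=O((k+r)\Gamma)$.

If $\lambda$ is a probability vector and $\rho=\sigma(x^\lambda)$, then \eqref{eq_VI} gives $\tilde x(\zeta)=x^\lambda$. Choose also $\gamma=\max_mg(x^\lambda,\theta_m)$. Then $E_\zeta$ has probability $V_c(x^\lambda)$ and contains no scenario. By (F2) with $l=M-k$ and a union bound over cells, for $t\ge16/M$ the probability that some $x^\lambda$ has $V_c(x^\lambda)>t$ is at most $2n_k\Pi\,2^{-tM/4}$. This equals $\beta/M$ for
\[
t=\frac4M\log_2\frac{2n_k\Pi M}{\beta}.
\]
This value is at least $16/M$, and it is at most $\varepsilon(k)$ if $C$ is large enough.

\emph{Case (b).}
Let $K'=\lceil M\omega\rceil$. Every probability vector $\lambda\in\R^k$ is within $1/K'$, entry by entry, of a probability vector $\lambda'$ whose entries are multiples of $1/K'$. There are at most $(K'+1)^k$ such $\lambda'$. The entries of $\lambda-\lambda'$ sum to zero and $\Xi_i$ has diameter at most $1$, so $\|z_i^\lambda-z_i^{\lambda'}\|\le k/K'$. By Lemma~\ref{lem_stab}(i),
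\[
\|x^\lambda-x^{\lambda'}\|\le\frac{L\sqrt N\,k}{\mu K'} .
\]
By \eqref{eq_marginal}, the $i$-th block of the gradient of $g(\cdot,\theta)-g(\cdot,\theta_m)$ is $B_i(x)(\xi_i(\theta)-\xi_i(\theta_m))$. This difference is therefore $L\sqrt N$-Lipschitz on $\setX$. Consequently, $g(x^\lambda,\theta)>\max_mg(x^\lambda,\theta_m)$ implies
\[
g(x^{\lambda'},\theta)>\max_mg(x^{\lambda'},\theta_m)-\frac{NL^2k}{\mu K'} ,
\]
and the density bound yields
\begin{equation}\label{eq_net}
V_c(x^\lambda)\le V_c(x^{\lambda'})+\frac{HNL^2k}{\mu K'}\le V_c(x^{\lambda'})+\frac kM .
\end{equation}

Fix a cell and $\lambda'$, and condition on $(\theta_m)_{m\in I}$, so that $x'=x^{\lambda'}$ is fixed. Let $t\in(0,1)$. If $V_c(x')>t$, then each remaining scenario $\theta_m$ satisfies $\Prob\{\theta\colon g(x',\theta)>g(x',\theta_m)\}>t$. These events are independent, and each has probability at most $1-t$. Hence $V_c(x')>t$ has probability at most $e^{-tM/2}$, a bound that is trivial for $t\ge1$. Take
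\[
t=\frac2M\ln\frac{n_k(K'+1)^kM}{\beta}.
\]
A union bound and \eqref{eq_net} show that, except with probability $\beta/M$, every $x^\lambda$ satisfies $V_c(x^\lambda)\le t+k/M$. As $K'+1\le2M\omega$, this is at most $\varepsilon(k)$ if $C$ is large enough. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm_apriori}}

By Theorem~\ref{thm_sparse}, $\xopt=x(w^\ast)$ is a NE satisfying \eqref{eq_close}, and $|\supp w^\ast|\le\bar d$. The function \eqref{eq_eps} is increasing. On the event of Theorem~\ref{thm_apost} we thus have $V_c(\xopt)\le\varepsilon(\bar d)$, while $V(\xopt)\le V_c(\xopt)$ by \eqref{eq_VVc}. Under the conditions of the last statement, \eqref{eq_d} gives $\bar d=O(\ln M\,\ln^2(MN))$ and \eqref{eq_Gamma} gives $\Gamma=O(\ln(MN))$. \hfill$\blacksquare$

\section{Lower bounds on the number of scenarios}
\label{sec_lower}

We now prove Theorem~\ref{thm_lower}. In both examples $f_i(x)=x_i^2/2$ and $g$ is affine, with $\xi_i(\theta)=\partial g/\partial x_i$ ranging in an interval of length one. Thus $G(x,z)=x+z$, and the assumptions hold with the stated constants.

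There is a nominal scenario $\theta=0$ with $g(x,0)=0$ and probability $1-4\varepsilon$. The remaining mass is spread evenly over finitely many rare scenarios. Let $I$ be the set of rare scenarios that appear in the sample. Then $\E|I|\le4\varepsilon M$, and the nominal scenario is absent with probability at most $4\varepsilon\le1/4$.

\emph{Part 1: The variational equilibrium.}
Let $h_1,\ldots,h_N\in\{-1,1\}^N$ be the mutually orthogonal rows of a Hadamard matrix. Take $\setX_i=[-1/2,1/2]$ and
\[
g(x,\tau)=\tfrac12h_\tau^\top x+\tfrac14,\qquad\tau=1,\ldots,N .
\]
If $M\le N/(32\varepsilon)$, Markov's inequality shows that, with probability at least $1/2$, the nominal scenario is sampled and $|I|\le N/2$. On this event,
\[
\xvar=-\frac1{2N}\sum_{\tau\in I}h_\tau .
\]
Indeed, this point lies in $\setX$ and $g$ vanishes there for every sampled scenario. Putting weight $1/N$ on each $\tau\in I$ and the rest on the nominal scenario gives $\xvar+\bar\xi(y)=0$, as required by Definition~\ref{def_var}.

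Now append a rare scenario $\tau\notin I$. Since $h_\tau^\top\xvar=0$, the maximum at $\xvar$ becomes $1/4$, and some agent $i$ has $h_{\tau,i}\xvar_i\ge0$. This agent can move to $\xvar_i-h_{\tau,i}/4\in\setX_i$. The maximum then falls to $1/8$, while $f_i$ rises by at most $1/32$. The agent gains at least $3/32$, so $\xvar\notin\Omega^+$. Hence $V(\xvar)\ge4\varepsilon(1-|I|/N)\ge2\varepsilon$.

\emph{Part 2: All equilibria.}
There are $2k^2$ rare scenarios, and each agent $i$ is identified with a $k$-element set of them. Take $\setX_i=[0,1]$ and
\[
g(x,\tau)=\tfrac12-u_\tau(x),\qquad u_\tau(x)=\sum_{i\ni\tau}x_i .
\]
For any collection of scenarios, a NE $x$ has two properties.
\begin{itemize}
\item[(P1)] If all active scenarios are rare and belong to $i$, then $x_i=1$. Otherwise a small increase of $x_i$ would lower the maximum at unit rate and raise $f_i$ at a smaller rate.
\item[(P2)] If no active scenario belongs to $i$, then $x_i=0$. Otherwise a small decrease of $x_i$ would lower $f_i$ and leave the maximum unchanged.
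\end{itemize}

If $M\le k/(16\varepsilon)$, then with probability at least $1/2$ the nominal scenario is sampled and $|I|\le k$. Work on this event and take any $x\in\Omega$. If the nominal scenario were inactive, some agent $i$ would contain all active scenarios. By (P1), $x_i=1$, so the maximum would be at most $-1/2<g(x,0)$, which is impossible. The maximum is therefore $0$, and each active rare scenario has $u_\tau(x)=1/2$. By (P2),
\[
\sum_ix_i\le\sum_{\tau\in I\text{ active}}u_\tau(x)\le\frac k2,
\qquad\text{so}\qquad
\sum_{\tau=1}^{2k^2}u_\tau(x)=k\sum_ix_i\le\frac{k^2}2 .
\]
Hence at least $k^2$ rare scenarios have $u_\tau(x)<1/2$. If such a $\tau$ is appended, it is the only active scenario at $x$, while every $i\ni\tau$ has $x_i<1/2$. By (P1), $x\notin\Omega^+$. Thus $V(x)\ge2\varepsilon$.

Finally, $2^k\le N\le(2k^2)^k$ gives $k\ge\ln N/\ln(2\log_2^2N)$. \hfill$\blacksquare$

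For Remark~\ref{rem_common}, take $N$ rare scenarios, $\setX_i=[0,1]$, the same $f_i$, and $g_i(x,\theta)=(2-x_i)\mathbf 1\{\theta=i\}$. The only NE is $x_i=\mathbf 1\{i\in I\}$, and every unseen rare scenario changes it. As in Part~1, its violation probability is at least $2\varepsilon$ with probability at least $1/2$ whenever $M\le N/(32\varepsilon)$.

\section{Case study: Electric vehicle charging with local prices}
\label{sec_ev}

We take the charging game of \cite{FM19} and add an uncertain price at each vehicle's connection point. Vehicle $i$ chooses a schedule over $n$ time slots from the nonempty set
\[
\setX_i=\{x_i\in[0,\bar x_i]^n\colon\mathbf 1^\top x_i\ge E_i\}.
\]
With $\sigma(x)=\sum_ix_i$ and $\theta=(A,b,p_1,\ldots,p_N)$, the costs are
\[
f_i(x)=x_i^\top\big(A_0\sigma(x)+b_0\big),\qquad
g(x,\theta)=\frac1N\sigma(x)^\top\big(A\sigma(x)+b\big)+\sum_{i\in\setN}p_i^\top x_i .
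\]
The matrix $A_0$ is diagonal with entries at least $a_0>0$. The uncertain matrix $A$ is diagonal with entries in $[0,\bar a]$, and $b,p_1,\ldots,p_N$ are bounded. Their joint distribution is otherwise arbitrary. Because of the last term, the gradients of $g$ can span all $nN$ directions, so the support rank is of no use.

The marginal cost of vehicle $i$ is
\[
A_0x_i+A_0\sigma(x)+b_0+\frac2NA\sigma(x)+\frac bN+p_i .
\]
It is affine in the $2n$ numbers formed by the diagonal of $A$ and the vector $b/N+p_i$. After rescaling, Assumptions~\ref{as_main}(i)--(ii) and~\ref{as_reg}(a) hold with $s=2n$, $r=n$, $\nu=2n+1$ and $Q_i=A_0$.

To check Assumption~\ref{as_main}(iii), give each vehicle its own diagonal matrix $A^{(i)}$ with entries in $[0,\bar a]$, and let $e=x-x'$. Then
\begin{align*}
e^\top\big(G(x,z)-G(x',z)\big)
&=\sum_ie_i^\top A_0e_i+\sigma(e)^\top A_0\sigma(e)+\frac2N\sum_ie_i^\top A^{(i)}\sigma(e)\\
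&\ge\Big(a_0-\frac{\bar a}{\sqrt N}\Big)\big(\|e\|^2+\|\sigma(e)\|^2\big).
\end{align*}
So (iii) holds with $\mu=a_0/2$ as soon as $N\ge4\bar a^2/a_0^2$.

For such fleets, Theorem~\ref{thm_apriori} with $\eta=1/2$ gives an exact charging equilibrium $\xopt$ such that, with confidence $1-\beta$,
\[
V(\xopt)\le V_c(\xopt)=O\left(\frac{n^2(\ln N+n\ln M)^2\,(n+\ln(MN))\ln M+\ln(1/\beta)}{M}\right).
\]
The implied constant is absolute. For a fixed horizon and confidence, the bound tends to zero as $N\to\infty$ already for $M=\lceil\ln^4N\rceil$. The \emph{a priori} certificates of \cite{FM19,PC19} are vacuous unless $M>nN$.

\section{Concluding remarks}
\label{sec_concl}

In games with a common worst-case cost, the amount of data needed depends on which equilibrium is selected. Under Assumptions~\ref{as_main} and~\ref{as_reg}, and with the other parameters fixed, an exact NE close to the variational one can be certified from a number of scenarios polylogarithmic in $N$. The variational equilibrium itself may need linearly many.

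Three questions remain open. The first is whether such an equilibrium can be computed in polynomial time, and in a decentralized way. The second is the correct exponent of $\ln N$, which for the quadratic class lies between $1$ and $3$. The third is whether the result extends to games in which a single agent's marginal cost depends on an unbounded number of uncertain parameters.

\end{document}
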